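# Averaging Schemes for Accelerating the Steepest Descent Method on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much averaging can speed up the steepest descent method for minimizing a convex function with a Lipschitz continuous gradient. Without averaging, the method can need on the order of $1/\varepsilon$ iterations to reach relative accuracy $\varepsilon$. Methods that extrapolate need only $O(\varepsilon^{-1/2})$. We show that the complexity of averaging lies strictly between these two orders.

If each iterate is an average of the previous iterate and its line search point, adaptively chosen weights need $O(\varepsilon^{-0.929})$ gradient evaluations and never increase the objective. On an explicit function, every choice of such weights needs $\Omega(\varepsilon^{-3/4})$ iterations. So does every gradient method whose steps satisfy Armijo's condition with a fixed constant. If all earlier line search points can be reweighted, $O(\varepsilon^{-3/4-\delta})$ evaluations suffice for every $\delta>0$, and $\Omega(\varepsilon^{-5/8})$ iterations can be necessary.

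The upper bounds are independent of the dimension and assume that the Lipschitz constant and $\varepsilon$ are known. The lower bounds use a dimension polynomial in $1/\varepsilon$ and hold even for weights chosen with full knowledge of the function.

## 1 Introduction

Averaging is one of the simplest ways to repair an iterative method. Instead of applying an algorithmic map to its last output, we apply it to a weighted mean of its earlier outputs. Much of the theory asks whether such schemes converge when the original method does not. This paper asks how much faster they can be when it does.

Consider the system of equations $f(x^*)=0$, where $f=\nabla F$ is $L$-Lipschitz continuous and $F:R^n\to R$ is convex and has a minimizer. The steepest descent map $T$ carries $x$ to the minimizer of $F$ on the ray from $x$ in the direction $-f(x)$. Hammond and Magnanti [7] extended this map to asymmetric systems. Magnanti and Perakis [9] combined it with the Riesz averages

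$$x_{k+1}=\frac{a_1x_1+a_2T(x_1)+\dots+a_{k+1}T(x_k)}{a_1+\dots+a_{k+1}},\tag{1}$$

which place $x_{k+1}$ on the segment from $x_k$ to $T(x_k)$. They proved convergence for a class of affine problems on which $T$ itself can cycle. Mann's more general process [10] permits a new set of weights at every iteration.

Let $x^*$ be the solution nearest to $x_1$, and let $R=\|x_1-x^*\|$. We call $x$ an **$\varepsilon$-solution** if $F(x)-F(x^*)\le\varepsilon LR^2$. Steepest descent can need on the order of $1/\varepsilon$ iterations to find one, even for quadratic functions (see [1], [4]). Nesterov's method needs $O(\varepsilon^{-1/2})$, the optimal order for first order methods [11], [12]. Can averaging alone close this gap? We prove that it closes part of the gap, and that it cannot close all of it.

| Averaging scheme | Necessary in the worst case | Sufficient |
|---|---|---|
| Riesz | $\Omega(\varepsilon^{-3/4})$ (Theorem 3) | $O(\varepsilon^{-0.929})$ (Theorem 1) |
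| Mann | $\Omega(\varepsilon^{-5/8})$ (Theorem 4) | $O(\varepsilon^{-3/4-\delta})$ (Theorem 2) |

The upper bounds use adaptive weights, require $L$ and $\varepsilon$, and count every evaluation of $f$, including those spent on choosing the weights. The bounds in each row do not match, and we do not treat asymmetric maps.

Raydan and Svaiter [14] and Pronzato, Wynn and Zhigljavsky [13] report that relaxing the exact line search greatly improves steepest descent on quadratic problems. For general smooth convex functions, Altschuler and Parrilo [2] reach $O(\varepsilon^{-0.787})$ with their silver steplengths. Grimmer, Shu and Wang [5] give rules for composing such schedules, and Zhang, Lee, Du and Chen [18] obtain acceleration at every stopping time. Random steplengths give the optimal rate for separable functions [3] and improve on the silver exponent in general [19]. These schedules are free to step past the minimizer on the ray, which an averaging scheme cannot do. We know of no earlier polynomial acceleration for all smooth convex functions that avoids such steps and also avoids extrapolation.

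The closest lower bound known to us is that of Tsai, Fatkhullin, Zhang and He [16]. They obtain essentially the exponent of Theorem 3 for predetermined schedules that must perform well at every stopping time, also by combining quadratic and nonquadratic obstructions. In that setting the function can depend on the schedule. Our functions are fixed before the steplengths are chosen, so our bounds also cover adaptive and random rules.

Section 2 gives a general method that needs long steps only where the function is nearly linear. Section 3 implements it with Riesz averages and with Mann averages. Section 4 establishes the lower bounds, and Section 5 lists some open questions. We first define the schemes in a way that does not require the line search to have a unique solution.

**Definition 1.** *A steplength $h\ge0$ is **admissible** at $x$ if $\langle f(x-hf(x)),f(x)\rangle\ge0$. A **Riesz scheme** is a sequence $x_{k+1}=x_k-h_kf(x_k)$ with admissible steplengths. A **Mann scheme** is a sequence in which $x_{k+1}$ is a convex combination of points $x_j-hf(x_j)$, with $j\le k$ and $h$ admissible at $x_j$.*

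When $F$ is strictly convex, the admissible steps from $x$ fill the segment $[x,T(x)]$. Riesz schemes are then the schemes (1), with the endpoints of the segment allowed. Mann schemes choose $x_{k+1}$ in the convex hull of $x_1,T(x_1),\dots,T(x_k)$.

An admissible step does not increase $F$, and every $h\le1/L$ is admissible. We also use the standard inequality [12]

$$F(u)\ge F(x)+\langle f(x),u-x\rangle+\frac1{2L}\|f(u)-f(x)\|^2.\tag{2}$$

It implies that $f$ is strongly-f-monotone in the sense of [9], and that the map $x-f(x)/L$ is nonexpansive.

## 2 A general scheme for taking long steps

In Sections 2 and 3 we scale $F$ so that $L=1$, and we assume $0<\varepsilon\le1/2$. We show that whenever long moves are unavailable, the norm of the gradient must soon decrease. A similar alternative underlies Wolfe's conjugate subgradient method [17].

**Definition 2.** *A move from $x$ to $x'$ is a **stride** of length $t$ and error $\theta\ge0$ if $F(x')\le F(x)$, $\|x'-x^*\|\le(1+\theta)\|x-x^*\|$, and*

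$$F(x)-F(x')\ge\frac{\|x-x'\|^2}{2t}+\frac t2\left(\|f(x')\|^2-\theta\|f(x)\|^2\right).\tag{3}$$

The left side of (3) is at most $\langle f(x),x-x'\rangle\le\|x-x'\|^2/(2t)+t\|f(x)\|^2/2$. Every stride therefore satisfies

$$\|f(x')\|^2\le(1+\theta)\|f(x)\|^2.\tag{4}$$

For the unit step $x'=x-f(x)$, inequality (2) gives $F(x)-F(x')\ge\frac12\|f(x)\|^2+\frac12\|f(x')\|^2$. Thus the unit step is a stride of length 1 and error 0.

Given $x$ and $S>0$, let $q$ minimize $F(u)+\|u-x\|^2/(2S)$, and set

$$v=f(q)=\frac{x-q}S,\qquad G(u)=F(u)-F(q)-\langle v,u-q\rangle.\tag{5}$$

The function $G$ is convex and nonnegative, and $G(q)=0$.

**Definition 3.** *The point $x$ is **$(S,D)$-flat** if $\|v\|^2\ge(1-D)\|f(x)\|^2$.*

**LEMMA 1:**

(a) $0\le G(x)\le\frac S2\left(\|f(x)\|^2-\|v\|^2\right)$.

(b) The point $x$ is $(S,D)$-flat if, for some $z$ and some $\Sigma\ge2S$,

$$F(x)-F(z)\ge\frac{\|x-z\|^2}{2\Sigma}+\frac\Sigma2\left(1-\frac D2\right)\|f(x)\|^2.$$

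**Proof:** By convexity, $G(x)\le\langle f(x)-v,Sv\rangle$, which implies (a). For (b), part (a) gives

$$F(x)-F(z)\le G(x)+\langle v,x-z\rangle\le\frac S2\left(\|f(x)\|^2-\|v\|^2\right)+\frac{\|x-z\|^2}{2\Sigma}+\frac\Sigma2\|v\|^2.$$

Hence $(\Sigma-S)(\|f(x)\|^2-\|v\|^2)\le\frac12\Sigma D\|f(x)\|^2$, and $\Sigma-S\ge\Sigma/2$. Q.E.D.

A **trial** is a finite procedure that starts from a point and forms gradient steps and convex combinations. It **succeeds** if all its steps are admissible. We abandon it at the first step that is not.

Fix $B>1$, $K\ge1$, $0<D<1$ and an integer $J\ge1$, and let $H=B^J$. Suppose that for each $j=1,\dots,J$ we have a trial with the following properties.

1. If it succeeds, it produces a stride of length $B^j$ and error $\theta$.
2. It succeeds from every $(KB^j,D)$-flat point.

**The Longest Stride Method**

STEP 0: Start at $x_1$.

STEP $k+1$: Run all $J$ trials from the current point. Move to the output of the successful trial with the largest $j$. If none succeeds, take a unit step.

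**Proposition 1:**

Let $W=J\lceil2KB\rceil+1$ and $M=W\lceil96D^{-1}\log(2/\varepsilon)\rceil$. If $D\le\varepsilon H$ and $\theta\le1/(2M)$, the method reaches an $\varepsilon$-solution within $M$ strides.

**Proof:** Suppose it does not. Since $(1+\theta)^M\le2$, the endpoints of the strides lie within distance $2R$ of $x^*$. At each of them, the quantities $e=F-F(x^*)$ and $\gamma=\|f\|^2$ satisfy

$$e>\varepsilon R^2,\qquad\gamma\ge\frac{e^2}{4R^2}\ge\frac{\varepsilon e}4.\tag{6}$$

Consider $W$ consecutive strides through points $y_0,\dots,y_W$, with corresponding values $e_i$ and $\gamma_i$. We claim that

$$e_W\gamma_W\le\exp(-D/32)\,e_0\gamma_0.\tag{7}$$

This is clear if $\gamma_W\le(1-D/8)\gamma_0$, so assume otherwise. Since $\theta W\le D/32$, inequality (4) gives $(1-D/4)\gamma_i\le\gamma_l\le2\gamma_i$ for all $i\le l\le W$. Consequently,

$$\gamma_{l+1}-\theta\gamma_l\ge(1-D/2)\gamma_i\qquad\text{for } i\le l<W.$$

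Sum (3) over the strides from $y_i$ to $y_W$ and apply Cauchy's inequality. Lemma 1(b) shows that $y_i$ is $(S,D)$-flat whenever these strides have total length at least $2S$.

Let $m=\lceil2KB\rceil$. We show by induction on $j\le J$ that the stride leaving $y_i$ has length at least $B^j$ whenever $i\le W-1-jm$. This is trivial for $j=0$. If $i\le W-1-(j+1)m$, the strides leaving $y_{i+1},\dots,y_{i+m}$ have total length at least $mB^j\ge2KB^{j+1}$. So $y_i$ is $(KB^{j+1},D)$-flat, and trial $j+1$ succeeds.

In particular, the stride leaving $y_0$ has length $H$. By (3) and (6), it decreases $F$ by at least $H\gamma_0/4\ge De_0/16$. Since $\gamma_W\le\exp(D/32)\gamma_0$, this proves (7).

Initially $e\gamma\le R^4/2$. After $M$ strides, (7) gives $e\gamma\le\varepsilon^3R^4/16$, which contradicts (6). Q.E.D.

## 3 On the acceleration of steepest descent by averaging

### 3.1 Averaging with Riesz weights

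Let $\rho=1+\sqrt2$, so that $\rho^2=2\rho+1$. Define lists of steplengths by

$$\mathcal B_0=(1),\qquad\mathcal B_{j+1}=(\mathcal B_j,\ \rho^{j-1},\ \mathcal B_j).$$

The list $\mathcal B_j$ has $2^{j+1}-1$ entries, and their sum is $\rho^j$. It is a variant of the silver schedule [2]. The next lemma is a version of the composition inequality of [5] that retains a remainder term.

**LEMMA 2:**

Let $\mathcal B_j=(h_0,\dots,h_{m-1})$ and $t=\rho^j$. Let $z_{i+1}=z_i-h_ig_i$, where $g_i=f(z_i)$. Then for all $u$,

$$t[F(u)-F(z_m)]+\frac12\|u-z_0\|^2\ge\frac12\|u-z_m\|^2+\frac{t^2}2\|g_m\|^2+\frac12\sum_{i<m}h_i\|f(u)-g_i\|^2.\tag{8}$$

**Proof:** For any step $z=y-hf(y)$, inequality (2) gives

$$h[F(u)-F(y)]+\frac12\|u-y\|^2\ge\frac12\|u-z\|^2-\frac{h^2}2\|f(y)\|^2+\frac h2\|f(u)-f(y)\|^2.\tag{9}$$

Adding (3) for the unit step proves the case $j=0$.

Assume (8) for $\mathcal B_j$, and let $h=t/\rho$. In $\mathcal B_{j+1}$, suppose the first copy of $\mathcal B_j$ ends at $y$, and the second runs from $z=y-hf(y)$ to $x$. Let $\Delta=F(y)-F(x)$. After adding (9) to the inequalities (8) for the two copies, it remains to prove

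$$(t+h)\Delta+\frac{t^2-h^2}2\|f(y)\|^2+\frac{t^2}2\|f(x)\|^2\ge\frac{\rho^2t^2}2\|f(x)\|^2.\tag{10}$$

For the second copy, (8) with $u=x$ gives $\|z-x\|\ge t\|f(x)\|$. With $u=y$, it gives

$$t\Delta\ge\frac12\|z-x\|^2+h\langle f(y),z-x\rangle+\frac{t^2}2\|f(x)\|^2.$$

By convexity, $\langle f(y),z-x\rangle\ge\Delta-h\|f(y)\|^2$. Therefore

$$(t-h)\Delta\ge t^2\|f(x)\|^2-h^2\|f(y)\|^2.$$

Since $t+h=\rho(t-h)$ and $t^2-h^2=2\rho h^2$, this implies (10). Q.E.D.

Setting $u=z_0$ and $u=x^*$ in (8) shows that $\mathcal B_j$ produces a stride of length $\rho^j$ and error 0.

**LEMMA 3:**

In Lemma 2, if $z_0$ is $(2t,1/(20t^2))$-flat, then every step is admissible.

**Proof:** We may assume $g_0\ne0$. Use (5) with $x=z_0$ and $S=2t$. Write $z_m=z_0-tv+a$ and $g_m=v+b$. Since $F(z_0)-F(z_m)\le G(z_0)+\langle v,tv-a\rangle$, inequality (8) with $u=z_0$ gives

$$\frac12\sum_{i<m}h_i\|g_i-g_0\|^2\le tG(z_0)-\frac12\|a\|^2-t^2\langle v,b\rangle-\frac{t^2}2\|b\|^2.$$

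Monotonicity of $f$ between $z_m$ and $q$ gives $\langle b,tv+a\rangle\ge0$. The right side is therefore at most $tG(z_0)-\frac12\|a-tb\|^2$. By Lemma 1(a), it is at most $\|g_0\|^2/20$.

Every $h_i$ is at least $1/\rho$, so $\|g_i-g_0\|\le\frac12\|g_0\|$ for $i<m$. These gradients make angles of at most $30^\circ$ with $g_0$, and so their pairwise inner products are positive. This proves the claim for all steps but the last, which has length 1. Q.E.D.

**THEOREM 1:**

Let $F$ be convex, with a minimizer and an $L$-Lipschitz gradient. Given $L$ and $\varepsilon$, we can construct a Riesz scheme that reaches an $\varepsilon$-solution using $O(\varepsilon^{-0.929})$ iterations and evaluations of $f$. The implied constant is absolute.

**Proof:** Use the lists $\mathcal B_j$ as trials, with $B=\rho$, $K=2$ and $\theta=0$. Let $J$ be the least integer with $H=\rho^J\ge\varepsilon^{-1/3}$, and let $D=1/(20H^2)\le\varepsilon H$. By Lemmas 2 and 3, Proposition 1 applies with $M=O(H^2\log^2(2/\varepsilon))$.

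The steps of the selected strides form a Riesz scheme. Each stride costs $O(2^J)$ evaluations, including those in rejected trials. The total is $O(\varepsilon^{-p}\log^2(2/\varepsilon))$, where $p=(2+\log_\rho2)/3=0.9288\ldots$ Q.E.D.

### 3.2 Averaging with Mann weights

Nesterov's method for strongly convex functions can be written using convex combinations and long gradient steps [12], but these steps need not be admissible. We therefore take long steps only from approximate proximal points, which we compute recursively. Each level of the recursion is an accelerated proximal point method, in the spirit of Güler [6] and of Lin, Mairal and Harchaoui [8].

Fix $J$ and let $B$ be large. In this subsection, $C$ denotes constants that depend only on $J$. A quantity is **negligible** if it is $O(B^{-c})$ for every $c$, uniformly over problems. Let

$$\alpha=\sqrt{\frac3{2B+1}},\qquad\beta=\frac{1-\alpha}{1+\alpha},\qquad\xi=\exp(-\log^2B).$$

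For a center $y$ and $t=B^j$, with $0\le j\le J$, let $\Phi(p)=F(p)+\|p-y\|^2/(2t)$. This function is $(1/t)$-strongly convex and has a 2-Lipschitz gradient. The following procedure approximates its minimizer $p^*$.

**The Procedure $A_j(y,p_0)$**

If $j=0$, apply the map $p\mapsto\frac12y+\frac12(p-f(p))$ to $p_0$ a total of $\lceil\log^3B\rceil$ times and return the result. Otherwise proceed as follows.

STEP 0: Set $z_0=p_0$.

STEP $i+1$: Compute

$$c_i=\frac{p_i+\alpha z_i}{1+\alpha},\qquad y_i=\frac1By+\left(1-\frac1B\right)c_i,\qquad p_{i+1}=A_{j-1}(y_i,p_i),$$

$$z_{i+1}=(1-\alpha)z_i+\alpha\left[\frac23y+\frac13\bigl(p_{i+1}-2tf(p_{i+1})\bigr)\right].$$

Return $p_m$, where $m=\lceil\alpha^{-1}\log^3B\rceil$.

For $j\ge1$, set $\tau=t/B$ and $\lambda=t/(B-1)$. Then $1/\tau=1/t+1/\lambda$ and $(1-\alpha^2)\lambda=\frac23\alpha^2t$. The gradient of the inner objective at its output is

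$$r_i=\nabla\Phi(p_{i+1})+\frac{p_{i+1}-c_i}\lambda.\tag{11}$$

The bracket in the formula for $z_{i+1}$ equals $p_{i+1}-\frac23t\nabla\Phi(p_{i+1})$. Substituting (11) gives

$$\alpha(z_{i+1}-p_{i+1})=(1-\alpha)(p_{i+1}-p_i)-(1-\alpha^2)\lambda r_i.\tag{12}$$

In the next two lemmas we let the procedure run to completion without testing admissibility.

**LEMMA 4:**

For large $B$, the output $p$ of $A_j(y,p_0)$ satisfies $\|\nabla\Phi(p)\|\le\xi\|\nabla\Phi(p_0)\|$. During a call $A_j(x,x)$, all residuals $\|r_i\|$, at every level, are negligible multiples of $\|f(x)\|$.

**Proof:** For $j=0$, each iteration reduces the distance to $p^*$ by at least half, and the claim follows. For $j\ge1$ we use induction. Let

$$\phi_i=\Phi(p_i)-\Phi(p^*),\qquad V_i=\frac12\|z_i-p^*\|^2+\frac23t\phi_i,\qquad a=\nabla\Phi(p_{i+1}).$$

Strong convexity gives $\|p_i-p^*\|^2\le3V_i$ and $V_0\le t^2\|\nabla\Phi(p_0)\|^2$. The inner call starts with the gradient $\nabla\Phi(p_i)+(p_i-c_i)/\lambda$, whose norm is at most $C\sqrt{V_i}$. Thus $\|r_i\|\le C\xi\sqrt{V_i}$.

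Take the inner product of $z_{i+1}-p^*$ with its defining expression. This gives

$$\frac12\|z_{i+1}-p^*\|^2\le\frac{1-\alpha}2\|z_i-p^*\|^2+\frac\alpha2\|p_{i+1}-p^*\|^2-\frac23t\alpha\langle a,z_{i+1}-p^*\rangle.$$

By (12) and strong convexity,

$$\alpha\langle a,z_{i+1}-p^*\rangle\ge\phi_{i+1}-(1-\alpha)\phi_i+\frac\alpha{2t}\|p_{i+1}-p^*\|^2-\lambda\|a\|\|r_i\|.$$

Since $\|a\|\le C\sqrt{V_{i+1}}$, these inequalities imply

$$V_{i+1}\le(1-\alpha)V_i+\frac\alpha2V_{i+1}+Ct^2\xi(V_i+V_{i+1}).$$

The factor $t^2\xi$ is negligible, so $V_{i+1}\le(1-\alpha/4)V_i$. Hence

$$\|\nabla\Phi(p_m)\|\le Ct\exp\left(-\tfrac18\log^3B\right)\|\nabla\Phi(p_0)\|\le\xi\|\nabla\Phi(p_0)\|.$$

Finally, the initial gradient norm of each inner call is at most $CH$ times that of its parent. For $A_j(x,x)$ the initial gradient is $f(x)$. So every residual is at most $\xi(CH)^J\|f(x)\|$. Q.E.D.

**LEMMA 5:**

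Let $B$ be large, and let $\bar t=B^{\bar j}$ with $1\le\bar j\le J$. Let $S=B\bar t$ and $D=1/(4B^3H)$. If $x$ is $(S,D)$-flat, then every step taken during $A_{\bar j}(x,x)$ is admissible.

**Proof:** We may assume $f(x)\ne0$. Scaling the variables by a constant, and $F$ by its square, changes neither $L$ nor the steplengths. So we may also assume $\|f(x)\|=1$. With the notation (5), Lemma 1(a) gives

$$1-D\le\|v\|^2\le1,\qquad2G(x)\le\frac1{4B^2}.$$

Calls at level 0 take only unit steps, so we consider levels $j\ge1$. We write points in the form $x-sv+u$. The scalar **label** $s$ will record the nominal progress along the line from $x$ to $q$. The remaining vector $u$ is the **offset**.

*(a) The labels.* Each call receives a label $\sigma$ for its center and a label $s_0$ for its starting point, with $\ell=\sigma+t-s_0\ge0$. In the outermost call, $\sigma=s_0=0$. Give $p_i$ the label $s_i$, where the increments $\Delta_i=s_i-s_{i-1}$ are defined by $\Delta_0=0$ and

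$$\Delta_{i+1}=\beta\Delta_i+\frac\lambda t(\sigma+t-s_{i+1}).\tag{13}$$

Give $c_i$ the label $s_i+\beta\Delta_i$. Give $y_i$ the corresponding average of the labels of $y$ and $c_i$, which by (13) is $s_{i+1}-\tau$. The inner call inherits the labels of $y_i$ and $p_i$, so its value of $\ell$ is $\Delta_{i+1}$.

Let $e_i=\sigma+t-s_i$. We claim that $0\le\Delta_i\le\alpha e_i$. If this holds for $i$, then

$$0\le(1+\lambda/t)\Delta_{i+1}=\beta\Delta_i+(\lambda/t)e_i\le(\alpha\beta+\lambda/t)e_i.$$

For $B\ge4$ we have $\lambda/t\le\alpha^2$, and so $(1+\alpha)(\alpha\beta+\lambda/t)\le\alpha(1+\lambda/t)$. Thus $(1+\alpha)\Delta_{i+1}\le\alpha e_i$, which is the claim for $i+1$.

It follows that all labels $s_i$ lie in $[0,\bar t]$, and that at level $j$,

$$\sum_i\Delta_i\le\ell\le\alpha^{\bar j-j}\,\bar t\le C\sqrt{t\bar t}.\tag{14}$$

*(b) Shifting a point.* Suppose $p$ has label $s\le\bar t$ and offset $u$, and let $0\le\Delta\le4\bar t$. Since $q=x-Sv$ minimizes $G$, the convex combination $\tilde p=p+\frac\Delta{S-s}(q-p)$ has label $s+\Delta$ and an offset $\tilde u$ satisfying

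$$G(\tilde p)\le G(p),\qquad\|\tilde u-u\|\le\frac{2\Delta}S\|u\|.\tag{15}$$

*(c) The offsets.* Let $b$, $u_i$ and $u_i+w_i$ be the offsets of $y$, $p_i$ and $c_i$. Then $w_0=0$, and (11)–(13) give

$$w_{i+1}=\beta(u_{i+1}-u_i)-(1-\alpha)\lambda r_i,\tag{16}$$

$$f(p_{i+1})-v+\frac{u_{i+1}-b}t+\frac{u_{i+1}-u_i-w_i}\lambda=r_i.\tag{17}$$

Define

$$E_i=\left(2G(p_i)+\frac{\|u_i-b\|^2}t+\frac{\|w_i\|^2}\lambda\right)^{1/2}.$$

By (17), the vector $u_{i+1}$ minimizes

$$\Psi(u)=2G(x-s_{i+1}v+u)+\frac{\|u-b\|^2}t+\frac{\|u-u_i-w_i-\lambda r_i\|^2}\lambda.$$

Let $\tilde u$ be the offset obtained by shifting $p_i$ by $\Delta_{i+1}$, and let $\eta_i=(\|\tilde u-u_i\|+\lambda\|r_i\|)/\sqrt\lambda$. Strong convexity of $\Psi$, (15) and the triangle inequality give

$$2G(p_{i+1})+\frac{\|u_{i+1}-b\|^2}t+\frac{\|u_{i+1}-\tilde u\|^2}\lambda\le\Psi(\tilde u)\le(E_i+2\eta_i)^2.$$

By (16), $\|w_{i+1}\|\le\|u_{i+1}-\tilde u\|+\sqrt\lambda\,\eta_i$. Hence

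$$E_{i+1}\le E_i+3\eta_i.\tag{18}$$

The offset $b_i$ of $y_i$ satisfies $u_i-b_i=\tau[(u_i-b)/t-w_i/\lambda]$. Cauchy's inequality gives

$$\frac{\|u_i-b_i\|^2}\tau\le\frac{\|u_i-b\|^2}t+\frac{\|w_i\|^2}\lambda.$$

So the value $E_0$ of the inner call is at most the value $E_i$ of its parent.

We now show that $E_i\le1/B$ in every call, by induction on the depth of the call and then on $i$. The outermost call has $E_0\le1/(2B)$ and $b=0$. As long as the bound holds, we have $\|u_i-b\|\le\sqrt t/B$ and $\|b_i-u_i\|\le\sqrt\tau/B$. Adding these estimates over the levels gives $\|u_i\|\le C\sqrt{\bar t}/B$. By (14), (15) and Lemma 4, the sum of the $\eta_i$ incurred so far in any one call is at most

$$\frac{C\sqrt{t\bar t}}S\cdot\frac{\sqrt{\bar t}}{B\sqrt\lambda}+\text{a negligible term}\ \le\ CB^{-3/2}.$$

At most $J$ calls are nested. So (18) bounds the next value of $E$ by $1/(2B)+CB^{-3/2}\le1/B$, which completes the induction.

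*(d) Admissibility.* Let $p=p_{i+1}$ and $g=f(p)$. By (16), (17) and part (c),

$$\|g-v\|\le\frac C{B\sqrt\lambda}\le\frac C{\sqrt{Bt}}.$$

Shift $p$ by $\Delta=4t$. Then (15) gives $\|p-4tg-\tilde p\|\le C\sqrt{t/B}$. Since $G\ge0$ has a 1-Lipschitz gradient, $G(\tilde p+d)\le2G(\tilde p)+\|d\|^2$ for every $d$. Thus $G(p-4tg)\le Ct/B$.

Both $\langle v,g\rangle$ and $\|g\|^2$ tend to 1 as $B$ grows. For large $B$, therefore,

$$F(p-4tg)\le F(p)-4t\langle v,g\rangle+\frac{Ct}B\le F(p)-2t\|g\|^2\le F(p-2tg).$$

By convexity, $\langle f(p-2tg),g\rangle\ge0$. So the steplength $2t$ is admissible at $p$. Q.E.D.

**THEOREM 2:**

Let $F$ be convex, with a minimizer and an $L$-Lipschitz gradient, and let $\delta>0$. Given $L$ and $\varepsilon$, we can construct a Mann scheme that reaches an $\varepsilon$-solution using $O(\varepsilon^{-3/4-\delta})$ iterations and evaluations of $f$. The implied constant depends only on $\delta$.

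**Proof:** Fix $J\ge3/\delta$ and let $B=\varepsilon^{-1/(2J)}$, so that $H=\varepsilon^{-1/2}$. It suffices to treat small $\varepsilon$. Use the calls $A_j(x,x)$ as trials, with $K=B$ and $D=1/(4B^3H)\le\varepsilon H$. Lemma 5 gives property 2.

Let $x'$ be the output of a successful trial with $t=B^j$. It arises from $x$ through admissible steps and convex combinations, so $F(x')\le F(x)$. Moreover,

$$F(x)-F(x')\ge\langle f(x'),x-x'\rangle=\frac{\|x-x'\|^2}{2t}+\frac t2\left(\|f(x')\|^2-\|\nabla\Phi(x')\|^2\right).$$

By Lemma 4, $\|\nabla\Phi(x')\|\le\xi\|f(x)\|$, and hence $\|x'-p^*\|\le t\xi\|x-x^*\|$. The proximal point satisfies $\|p^*-x^*\|\le\|x-x^*\|$. So property 1 holds with the negligible error $\theta=H\xi$.

Proposition 1 now applies with $M=O(B^5H\log B)$. The points from which steps are taken, followed by the final output, form a Mann scheme. Each stride costs $O(H^{1/2}\log^{3J+3}B)$ evaluations, including the admissibility tests. The total is $O(H^{3/2}B^6)=O(\varepsilon^{-3/4-3/J})$. Q.E.D.

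**Corollary 1:**

Suppose also that $F$ is strongly convex with a known modulus $L/\kappa$. Then a Riesz scheme halves $F-F(x^*)$ in $O(\kappa^{0.929})$ evaluations, and a Mann scheme does so in $O(\kappa^{3/4+\delta})$ evaluations.

**Proof:** Since $LR^2\le2\kappa[F(x_1)-F(x^*)]$, it suffices to take $\varepsilon=1/(4\kappa)$. Q.E.D.

## 4 Lower bounds for averaging schemes

Both lower bounds use the sum of two functions in separate variables. The first contains a sequence of one-sided penalties that interrupt the line search. The second is a quadratic that limits how often long steps can occur.

Let $N$ be a large integer and let $1/N\le\mu\le1/2$. Set $\lambda_l=\mu+(1-\mu)l/N^6$ for $l=0,\dots,N^6$. The variables are $x=(s,w,y)\in R\times R^N\times R^{N^6+1}$. For $i=1,\dots,N$, write

$$\omega_i=\sqrt N\,w_i,\qquad d_i=\max(0,\ s-iN-\omega_i),$$

and define

$$F(x)=-s+\frac{3s^2}{2N^2}+\frac1{2N}\sum_{i=1}^Nd_i^2+\frac12\sum_l\lambda_ly_l^2.\tag{19}$$

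The starting point $x_1$ has $s=0$, $w=0$ and all $y_l=N^{-3}$. Thus $0\le F(x_1)\le1$.

The function $F$ is convex. The vectors $(N^{-1/2},-e_i)$ that define the penalties have a Gram matrix of norm 2, so we can take $L=3$. The minimum value $-N^2/6$ is attained at $s=\omega_1=\dots=\omega_N=N^2/3$, $y=0$. Hence $LR^2\le N^4$. Since $F\ge-s$, we conclude that

$$\text{if } N=\lfloor(8\varepsilon)^{-1/2}\rfloor,\text{ every $\varepsilon$-solution has } s\ge N^2/30.\tag{20}$$

The schemes we consider remain in the set $\{F\le1\}$, where $-1\le s\le N^2$ and $|y_l|\le N^2$. A step $x'=x-hf(x)$ has the form

$$s'=s+h\sigma,\qquad\omega_i'=\omega_i+hd_i,\qquad y_l'=(1-h\lambda_l)y_l,\tag{21}$$

where

$$\sigma=1-\frac{3s}{N^2}-\frac1N\sum_id_i\ \le\ 2-\frac1N\sum_id_i.$$

Associate a polynomial $P_k$ with each iterate $x_k$ as follows. Start with $P_1=1$, multiply by $1-h\lambda$ for a step of length $h$, and take the same convex combinations as the scheme. Then $P_k$ has degree less than $k$, and $y_l=N^{-3}P_k(\lambda_l)$ at $x_k$.

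**LEMMA 6:**

If $k\le N^2$ and $a\ge1$, then $P_k(-a\mu)\le2N^5\exp(4k\sqrt{a\mu})$.

**Proof:** We use two classical facts [15] about a polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$. Its derivative is bounded by $k^2$ there. At distance $z$ outside this interval, its absolute value is at most $\cosh(k\,\mathrm{arccosh}(1+z))\le\exp(k\sqrt{2z})$.

We have $|P_k(\lambda_l)|\le N^5$ on a grid of mesh at most $N^{-6}$. The first fact therefore gives $|P_k|\le2N^5$ on $[\mu,1]$. Apply the second with $z=2(a+1)\mu/(1-\mu)\le8a\mu$. Q.E.D.

### 4.1 Riesz weights and Armijo steps

**THEOREM 3:**

Fix $0<c\le1$. Consider sequences $x_{k+1}=x_k-h_kf(x_k)$ in which each $h_k\ge0$ either is admissible or satisfies Armijo's condition

$$F(x_{k+1})\le F(x_k)-ch_k\|f(x_k)\|^2.$$

There is a constant $c'>0$, depending only on $c$, with the following properties.

(a) For every sufficiently small $\varepsilon$, there are a convex function with a Lipschitz gradient and a starting point from which every such sequence needs at least $c'\varepsilon^{-3/4}$ steps to reach an $\varepsilon$-solution.

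(b) For every sufficiently large $\kappa$, there are a strongly convex function with condition number at most $\kappa$ and a starting point from which every such sequence needs at least $c'\kappa^{3/4}$ steps to halve $F-F(x^*)$.

**Proof:** Use (19) with $\mu=1/N$. We show that reaching $s\ge N^2/30$ takes $\Omega(N^{3/2})$ steps.

Let $S_k$ be the largest value of $s$ among $x_1,\dots,x_k$, and let $n_k=(S_{k+1}-S_k)/N$. By (21), $n_k\le2h_k/N$. If $iN>S_k$, then $d_i=0$ at $x_1,\dots,x_k$, and $\omega_i=0$ at $x_{k+1}$.

Suppose $n_k\ge4$. At least $n_k/4$ indices satisfy $S_k<iN\le S_k+n_kN/2$. For each of them, step $k$ raises $d_i$ from 0 to a value $d_i'\ge n_kN/2$.

Let $\mathcal D(u,z)=F(u)-F(z)-\langle f(z),u-z\rangle$. Each convex summand of $F$ contributes a nonnegative amount to $\mathcal D$. Each of the indices just found contributes at least $(d_i')^2/(2N)$ to both $\mathcal D(x_k,x_{k+1})$ and $\mathcal D(x_{k+1},x_k)$. Both quantities are therefore at least $n_k^3N/32$.

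An admissible step decreases $F$ by at least $\mathcal D(x_k,x_{k+1})$. An Armijo step decreases $F$ by at least $ch_k\|f(x_k)\|^2\ge c\,\mathcal D(x_{k+1},x_k)$. The total decrease is at most $N^2$, so

$$\sum_{k:\,n_k\ge4}n_k^3\le\frac{32N}c.$$

Choose $A\ge4$ with $32/(cA^2)\le1/60$. The values $n_k>A$ then sum to at most $N/60$.

If $x_m$ has $s\ge N^2/30$, then $\sum_{k<m}n_k\ge N/30$, and so the values $n_k\le A$ with $k<m$ sum to at least $N/60$. Consequently,

$$\log P_m(-2/N)=\sum_{k<m}\log\left(1+\frac{2h_k}N\right)\ge\sum_{k<m}\log(1+n_k)\ge\frac{\log(1+A)}{60A}\,N.$$

Lemma 6 with $a=2$ now gives $m=\Omega(N^{3/2})$. Part (a) follows from (20).

For (b), let $N=\lfloor\sqrt\kappa\rfloor$ and add $3\|w\|^2/(2N^2)$ to (19). The new function has modulus $3/N^2$ and $L=3$. The update of $\omega_i$ changes only by a multiple of $\omega_i$, so Lemma 6 and the preceding argument remain valid. The point $s=\omega_1=\dots=\omega_N=N^2/6$, $y=0$ has value $-N^2/12$. Halving the initial gap therefore requires $s\ge N^2/24-1/2\ge N^2/30$. Q.E.D.

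### 4.2 Mann weights

A Mann scheme can return to earlier points, so we cannot add up the decreases in $F$. We use a convex potential instead. Let $\mu=N^{-1/2}$ in (19), and define

$$\Lambda(x)=1+\frac1N\sum_{i=1}^N2^i\left(\omega_i+\frac{d_i}\mu\right).$$

By (21), every point of a Mann scheme has $\omega\ge0$. Also, $\omega_i+d_i\ge s-iN$. Using the index $i=\lfloor s/N\rfloor-1$ when $s\ge2N$, we obtain

$$\Lambda(x)\ge\max\left(1,\ 2^{s/N-2}\right)\quad\text{whenever } F(x)\le1\text{ and }\omega\ge0.\tag{22}$$

**LEMMA 7:**

If $F(x)\le1$, $\omega\ge0$, and $h$ is admissible at $x$, then $x'=x-hf(x)$ satisfies

$$\Lambda(x')\le(1+2^{13}\mu h)\,\Lambda(x).$$

**Proof:** By (21), $d_i'\le d_i+2h$, and $d_i'=0$ unless $iN<s'$. Since $1/(N\mu)=\mu$,

$$\Lambda(x')\le(1+\mu h)\Lambda(x)+4\mu h\,2^{s'/N}.$$

It suffices to prove $2^{s'/N}\le2^{10}\Lambda(x)$. This follows from (22) if $s'\le\max(s,0)+8N$, so assume otherwise. Then $\sigma>0$ and $h>4N>1/\mu$.

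The variables $y$ contribute $\sum_l\lambda_l^2y_l^2(1-h\lambda_l)\le0$ to $\langle f(x'),f(x)\rangle$. Admissibility therefore implies

$$\sigma\sigma'+\frac1N\sum_id_id_i'\ge0.$$

If $d_i$ and $d_i'$ are both positive, then $d_i'=h\sigma-(h-1)d_i$. In this case $d_i\le\sigma h/(h-1)$ and $d_i'\le2h$. Dividing the last display by $\sigma$ gives

$$0\le2-\frac1N\sum_{i:\,d_i=0}d_i'+\frac1{N(h-1)}\sum_{i:\,d_i>0}d_i'\le6-\frac1N\sum_{i:\,d_i=0}d_i'.$$

Now take $i=\lfloor s'/N\rfloor-7$. Then $1\le i\le N$ and $iN>s$, so $d_i=0$ and $\omega_i'=\omega_i$. Since $d_i'\le6N$, we have $\omega_i\ge s'-iN-6N\ge N$. Thus $\Lambda(x)\ge2^i\ge2^{s'/N-8}$. Q.E.D.

**THEOREM 4:**

There is an absolute constant $c'>0$ with the following property. For every sufficiently small $\varepsilon$, there are a convex function with a Lipschitz gradient and a starting point from which every Mann scheme needs at least $c'\varepsilon^{-5/8}$ iterations to reach an $\varepsilon$-solution.

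**Proof:** Choose $N$ as in (20), and let $a=2^{13}$. We have $\Lambda(x_1)=1=P_1(-a\mu)$. Lemma 7 and the convexity of $\Lambda$ show, by induction, that $\Lambda(x_k)\le P_k(-a\mu)$ for all $k$.

If $x_k$ is an $\varepsilon$-solution and $k\le N^2$, then (20), (22) and Lemma 6 give

$$2^{N/30-2}\le2N^5\exp\left(4\sqrt a\,kN^{-1/4}\right).$$

Hence $k=\Omega(N^{5/4})=\Omega(\varepsilon^{-5/8})$. Q.E.D.

**Remarks:**

1. Theorems 3 and 4 concern every possible trajectory on a fixed function. They hold for each realization of a random rule, however much computation is spent on choosing the weights.

2. Nesterov's method finds an $\varepsilon$-solution of (19) in $O(N)$ iterations. Theorem 4 shows that no reweighting of steepest descent points can reproduce its performance.

## 5 Conclusions and open questions

For convex functions with a Lipschitz gradient, adaptive averaging improves the worst case complexity of steepest descent by a power of $1/\varepsilon$, uniformly in the dimension. With Riesz weights, it does so while never increasing the objective. However, neither Riesz nor Mann averaging attains the optimal order $\varepsilon^{-1/2}$. Nor does any gradient method whose steps satisfy Armijo's condition with a fixed constant.

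The following questions remain open.

*What are the exact exponents? We have placed them in $[3/4,\,0.929]$ for Riesz schemes and in $[5/8,\,3/4]$ for Mann schemes. In particular, are they different?*

*Can weights fixed in advance accelerate steepest descent on all smooth convex functions?*

*For which asymmetric nonlinear maps can averaging accelerate the generalized steepest descent method?*
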